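# Blessing of Curvature: Sharp Widths and Collapse of Higher-Order Sobolev Classes on Manifolds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under the manifold hypothesis, one hopes to read the difficulty of an approximation problem from a few intrinsic quantities: dimension, volume, curvature and injectivity radius. This is known to be possible for first-order Sobolev classes. We ask how far it extends in smoothness. We estimate the smallest pseudo-dimension $n$-width of the unit ball of $W^{k,p}$ among $d$-manifolds of fixed volume, with fixed lower bounds on Ricci curvature and injectivity radius, and with Ricci curvature at most $\Lambda$. For $k\le 2$ it has the Euclidean order $n^{-k/d}$. For $k=3$ and $p<\infty$ its exact order is $n^{-1/d}/(n^{2/d}+\Theta)$, where $\Theta=\Lambda^{1-1/p}$ if $p>1$ and $\Theta=\log\Lambda$ if $p=1$. For $k=3$, $p=\infty$, and for all $k\ge4$, it is zero for every $n\ge1$, because the Sobolev ball can collapse onto the constants. The effect can be produced by a $C^1$-small perturbation of any metric on any closed manifold of dimension at least two.

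## 1 Introduction

If data lie on a $d$-dimensional manifold, then the cost of approximating smooth functions of the data should depend on that manifold and not on the surrounding space. Tan, Mukherjee, Tang and Schönlieb (2024) gave lower bounds of this kind. They showed that classes of pseudo-dimension $n$ cannot approximate the unit ball of $W^{k,p}(M)$ with error of smaller order than $n^{-k/d}$. For $k=1$, their constant and their range of $n$ involve the geometry only through the dimension, the volume, and lower bounds on the Ricci curvature and injectivity radius. For $k\ge2$, they depend on the metric through unspecified bounds on the curvature tensor and its derivatives.

In this work we ask whether this difference is real: *for which orders of smoothness do curvature, volume and injectivity radius force a Sobolev class to be hard to approximate?* The answer is that they do so up to third order and no further. Theorem 3.1 gives the sharp dependence on curvature at third order. There the Euclidean rate is preceded by a long range of $n$ in which the error can be much smaller, and decays at the first-order rate. Theorem 3.2 constructs the extremal metrics.

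### 1.1 Related Works

**Widths.** Maiorov and Ratsaby (1999) determined the order of the pseudo-dimension width of Sobolev classes on the cube. Tan et al. (2024) carried the lower bound over to manifolds, and we use the same packing argument. Geller and Pesenson (2014) estimate Kolmogorov and linear widths on compact manifolds. In these works the constants for higher smoothness depend on the domain.

**Coordinates under curvature bounds.** Anderson and Cheeger (1992) proved that lower bounds on Ricci curvature and injectivity radius control one derivative of the metric in $L^s$, $s<\infty$. Honda and Zhang (2026) study this theory under synthetic Ricci bounds. Marini, Meda, Pigola and Veronelli (2024) prove second-order Calderón–Zygmund inequalities under the same hypotheses. Our lower bounds combine the Anderson–Cheeger theorem with known elliptic estimates. The main new work is in showing that they are sharp.

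**Degeneration of Sobolev spaces.** The closest precedent is due to De Philippis and Núñez-Zimbrón (2019). They show that gradients of harmonic functions vanish at sharp cone points, so that uniform $W^{2,p}$ estimates, $p>d$, fail under a lower sectional curvature bound. Honda, Mari, Rimoldi and Veronelli (2021) obtain related non-density results. We borrow the idea that concentrated positive curvature suppresses gradients. Smoothed cone points of a fixed angle destroy the injectivity radius, however, and our problem requires preserving it. At $p=\infty$ we use Ornstein's (1962) non-inequality, by the duality argument that McMullen (1998) applied to the divergence equation.

## 2 Background

### 2.1 Pseudo-Dimension and Widths

The *pseudo-dimension* $\dim_p\mathcal H$ of a class of measurable real functions is the supremum of those $s$ with the following property. There are points $x_1,\dots,x_s$ and thresholds $t_1,\dots,t_s$ for which $(\mathbf 1\{h(x_i)\ge t_i\})_{i\le s}$ takes all $2^s$ values as $h$ ranges over $\mathcal H$. The *width* of $F\subset L^q$ is
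$$\rho_n(F,L^q)=\inf_{\dim_p\mathcal H\le n}\ \sup_{f\in F}\ \inf_{h\in\mathcal H}\|f-h\|_q .$$
We need two standard estimates, derived in Appendix C.

**Lemma 2.1.** *Let a probability measure $P$ give mass $1/m$ to each of the disjoint sets $E_1,\dots,E_m$, where $m>128n$ and $n\ge1$. If $\dim_p\mathcal H\le n$, then some function $\sum_i\sigma_i\mathbf 1_{E_i}$, $\sigma_i=\pm1$, has $L^1(P)$-distance at least $1/8$ from $\mathcal H$.*

**Lemma 2.2.** *Fix a Euclidean cube, $k\ge1$, and $p,q$ with $1/p-1/q<1/d$. For each $n\ge1$ there is a class of pseudo-dimension at most $n$ that approximates every smooth $f$ in $L^q$ within $Cn^{-k/d}(\|\partial f\|_p+\|\partial^kf\|_p)$. The constant is independent of $n$ and $f$.*

### 2.2 Riemannian Geometry

All manifolds are smooth, closed and connected, of dimension $d\ge2$. We write $\partial$ for coordinate derivatives and $D_r$ for the Euclidean ball of radius $r$ about the origin. Our sign convention is that $\mathrm{Rm}(Y,Z,Z,Y)$ is the sectional curvature of an orthonormal pair.

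**Proposition 2.3** (Anderson and Cheeger, 1992). *Suppose $\mathrm{Ric}\ge(d-1)K$ and $\mathrm{inj}\ge i_0$, and let $d<s<\infty$. There are $r_0,C>0$, depending only on $d,K,i_0,s$, such that every point has a harmonic chart onto $D_{r_0}$ in which $\frac12 I\le (g_{ij})\le2I$ and $\|\partial g\|_{L^s}\le C$.*

In such a chart,
$$g^{ab}\partial_a\partial_b g_{ij}=-2\,\mathrm{Ric}_{ij}+Q_{ij}(g,\partial g),\tag{1}$$
where $Q$ is quadratic in $\partial g$. We use (1) together with the following estimates. Part (a) is Theorem 9.11 of Gilbarg and Trudinger (2001). For part (b), see Dong, Escauriaza and Kim (2018).

**Proposition 2.4.** *Let $\mathcal L=a^{ij}\partial_i\partial_j$ on $D_{r_0}$, with $\frac12I\le a\le2I$ and $\|a\|_{C^{1/2}}\le C_0$. For $v\in C_c^\infty(D_{r_0/2})$:*

*(a) $\|\partial^2v\|_p\le C(\|\mathcal Lv\|_p+\|v\|_p)$ for $1<p<\infty$;*

*(b) $t\,|\{|\partial^2v|>t\}|\le C\|\mathcal Lv\|_1$ for all $t>0$.*

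*The constants depend only on $d,r_0,C_0$, and in (a) on $p$.*

The next lemma, proved in Appendix B, preserves the injectivity radius without a pointwise upper bound on curvature.

**Lemma 2.5.** *Given $(M,g_0)$ and $0<L<\mathrm{inj}(g_0)$, there is $\delta_0>0$ with the following property. Suppose that $\|g-g_0\|_{C^1}\le\delta_0$, and that every unit-speed $g$-geodesic $\gamma$ satisfies*
$$\int_0^L\max_{|Y|_g\le1}(\mathrm{Rm}_g-\mathrm{Rm}_{g_0})(Y,\dot\gamma,\dot\gamma,Y)\,dt\le\delta_0 .\tag{2}$$
*Then $\mathrm{inj}(g)\ge L$.*

### 2.3 Sobolev Functions on Manifolds

Following Tan et al. (2024), we define $W^{k,p}$ by completing $C^\infty(M)$ with respect to covariant derivatives, and put
$$W^{k,p}(1;g)=\{f:\ \|\nabla^if\|_p\le1\ \text{ for }0\le i\le k\}.$$
It therefore suffices to prove estimates for smooth $f$. In coordinates, $\nabla^2f=\partial^2f-\Gamma^m\partial_mf$. By induction, for $k\ge3$,
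$$\nabla^kf=\partial^kf-(\partial^{k-2}\Gamma^m)\,\partial_mf+\sum_{i=1}^{k-1}P_i\,\partial^if,\tag{3}$$
where the $P_i$ are universal polynomials in $\Gamma,\dots,\partial^{k-3}\Gamma$. For $k=3$, $P_1$ is quadratic and $P_2$ is linear in $\Gamma$. It also follows that bounds on $g$ and $g^{-1}$ in $C^{k-2}$ give $\sum_{1\le i<k}|\partial^if|\le C\sum_{1\le i<k}|\nabla^if|$.

## 3 Main Result

Fix $d\ge2$, $K<0$, $i_0>0$ and $V>(2i_0)^d$. Let $\mathfrak M(\Lambda)$ be the class of $d$-manifolds with
$$(d-1)K\le\mathrm{Ric}\le\Lambda,\qquad \mathrm{inj}\ge i_0,\qquad \mathrm{vol}=V.$$
The condition on $V$ ensures that the class contains a flat torus. The best lower bound on the width that these data can imply is
$$\underline\rho_n(\Lambda)=\inf_{(M,g)\in\mathfrak M(\Lambda)}\rho_n\big(W^{k,p}(1;g),L^q(M)\big).$$
Set $\Theta_p(\Lambda)=\Lambda^{1-1/p}$ for $1<p<\infty$, and $\Theta_1(\Lambda)=\log\Lambda$.

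**Theorem 3.1.** *Let $1\le p,q\le\infty$ and $1/p-1/q<1/d$. For all $n\ge1$ and $\Lambda\ge e$:*

1. *If $k=1$, or if $k=2$ and $p<\infty$, then $\underline\rho_n(\Lambda)\asymp n^{-k/d}$.*
2. *If $k=3$ and $p<\infty$, then*
$$\underline\rho_n(\Lambda)\asymp\frac{n^{-1/d}}{n^{2/d}+\Theta_p(\Lambda)}.$$
3. *If $k=3$ and $p=\infty$, or if $k\ge4$, then $\underline\rho_n(\Lambda)=0$.*

*The constants depend only on $d,K,i_0,V,p,q$. For $(k,p)=(2,\infty)$, statement 1 holds with the lower constant allowed to depend on $\Lambda$.*

Letting $\Lambda\to\infty$ shows that the hypotheses which suffice at first order give no positive lower bound at third order, even for $n=1$. The examples satisfy $K\le\sec\le\Lambda/(d-1)$, so assuming sectional curvature bounds changes nothing.

The examples exist on every manifold. Call $g$ an *$\varepsilon$-perturbation* of $g_0$ if the two metrics have the same volume and
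$$\|g-g_0\|_{C^1}\le\varepsilon,\qquad \mathrm{inj}(g)\ge\mathrm{inj}(g_0)-\varepsilon,\qquad \sec_g\ge\sec_{g_0}-\varepsilon .$$
Sectional curvatures are compared plane by plane.

**Theorem 3.2.** *Let $(M,g_0)$ and $\varepsilon>0$ be given.*

*(a) Let $1\le p<\infty$. There are $C,\Lambda_0$, depending only on $g_0,p,\varepsilon$, such that for each $\Lambda\ge\Lambda_0$ some $\varepsilon$-perturbation $g$ satisfies $\sec_g\le\sec_{g_0}+\varepsilon\Lambda$ and*
$$\|\nabla f\|_p\le C/\Theta_p(\Lambda)\qquad\text{for all }f\in W^{3,p}(1;g).$$

*(b) Let $(k,p)=(3,\infty)$, or let $k\ge4$ and $1\le p\le\infty$. Some $\varepsilon$-perturbation $g$ satisfies $|\sec_g-\sec_{g_0}|\le\varepsilon$ and*
$$\|\nabla f\|_p\le\varepsilon\qquad\text{for all }f\in W^{k,p}(1;g).$$
*If $k\ge4$, one can also require $\|g-g_0\|_{C^{k-2}}\le\varepsilon$.*

This also determines how many derivatives of curvature a higher-order bound needs. The proof is in Appendix D.

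**Corollary 3.3.** *Let $k\ge4$, $p<\infty$ and $1/p-1/q<1/d$. Restrict $\mathfrak M(\Lambda)$ by the conditions $|\nabla^j\mathrm{Ric}|\le\Lambda$ for $1\le j\le J$. The infimum of the widths is zero if $J\le k-4$. If $J\ge k-3$, it is $\asymp n^{-k/d}$, with constants depending also on $k$ and $\Lambda$.*

The mechanism is that third covariant derivatives do not commute, so a bound on $\nabla^3f$ bounds curvature times $\nabla f$. There are two difficulties in exploiting this sharply. First, large positive curvature creates conjugate points, so it must be placed where no geodesic meets too much of it. Second, the injectivity radius bounds the Ricci curvature in $L^1$, and pointwise commutation gives no gain at $p=1$ in our examples. It gives none at $p=\infty$ either, when the curvature stays bounded. At these endpoints we need an integral obstruction.

### 3.1 Proof Sketch

**Step 1.** We choose a periodic function $\kappa$ on the plane, and measure how large the derivatives of a vector field with curl $\kappa$ must be.

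**Step 2.** We add to $g_0$ a small, rapidly oscillating tensor whose curvature is a rescaled copy of $\kappa$.

**Step 3.** On each period cell, two components of the Hessian of $f$ form a field whose curl is nearly $\kappa$ times a component of $\nabla f$. This bounds $\nabla f$.

**Step 4.** Geodesics are almost straight on the scale of a cell. A bound for $\kappa^+$ on line segments therefore preserves the injectivity radius.

These steps prove Theorem 3.2 and give the upper bounds in Theorem 3.1. The lower bounds come from bump functions in a harmonic chart.

### 3.2 Proof of Theorem 3.2

**Step 1. Curvature profiles.** A *profile* of period $N$ is a smooth $N\mathbb Z^2$-periodic function $\kappa$ on $\mathbb R^2$ with mean zero. Define
$$\nu_{k,p}(\kappa)=\inf\Big\{N^{-2/p}\|\partial^{k-2}F\|_{L^p([0,N]^2)}:\ F\in C^\infty([0,N]^2;\mathbb R^2),\ \ \partial_1F_2-\partial_2F_1=\kappa\Big\}.$$
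Call $\kappa$ *$\delta$-thin* if $\kappa\ge-\delta$ and $\int_I\kappa^+\,ds\le\delta N$ for every line segment $I$ of length at most $N$. The following lemma is proved in Appendix A.

**Lemma 3.4.** *Let $\delta>0$.*

1. *For $1\le p<\infty$ and $\Lambda\ge\Lambda_0(p)$, there is a $\delta$-thin profile with $\kappa\le\delta\Lambda$ and $\nu_{3,p}(\kappa)\ge c_p\,\delta\,\Theta_p(\Lambda)$, where $c_p>0$.*
2. *There are profiles with $|\kappa|\le\delta$ and $\nu_{3,\infty}(\kappa)$ arbitrarily large. They are $\delta$-thin.*
3. *For $k\ge4$ and any $p$, there are profiles with $\nu_{k,p}(\kappa)$ arbitrarily large.*

Fix one of these profiles, according to the case of the theorem, and write $\nu=\nu_{k,p}(\kappa)$. The value of $\delta$ will be specified in Step 4 and depends only on $g_0,p,\varepsilon$.

Let $u$ be a periodic solution of $-(\partial_1^2+\partial_2^2)u=\kappa$. On $\mathbb R^d$ define
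$$h=2\sum_{j=2}^du(y_1,y_j)\,(dy_1^2+dy_j^2),\qquad B_{bcm}=\tfrac12(\partial_bh_{cm}+\partial_ch_{bm}-\partial_mh_{bc}).$$
The linearized curvature of $h$ is $\mathcal R_{abcm}=\partial_aB_{bcm}-\partial_bB_{acm}$. It has the antisymmetries of a curvature tensor. The $j$th summand of $h$ contributes only when all four indices lie in $\{1,j\}$, and it contributes $\kappa(y_1,y_j)$ to $\mathcal R_{1jj1}$. With $\omega_j=dy_1\wedge dy_j$, this gives
$$\mathcal R(Y,Z,Z',Y')=\sum_{j=2}^d\kappa(y_1,y_j)\,\omega_j(Y,Z)\,\omega_j(Y',Z').\tag{4}$$
For $\xi\in\mathbb R^d$, write $B^\xi_{bc}=B_{bcm}\xi^m$.

**Claim.** *For every $\xi\in\mathbb R^d$ and every smooth $w$ on $[0,N]^d$,*
$$N^{-d/p}\,\|\partial^kw-\partial^{k-2}B^\xi\|_{L^p([0,N]^d)}\ge\nu\,|\xi|/\sqrt d.\tag{5}$$

*Proof.* Let $S=B^\xi-\partial^2w$. By (4),
$$\partial_1S_{jc}-\partial_jS_{1c}=\kappa(y_1,y_j)\,\omega_j(\xi,e_c).$$
The factor $\omega_j(\xi,e_c)$ equals $\xi^1$ for $c=j$ and $-\xi^j$ for $c=1$. Choose $j,c$ so that its modulus is at least $|\xi|/\sqrt d$. On each slice parallel to the $(y_1,y_j)$-plane, the field $(S_{1c},S_{jc})$ has curl equal to this factor times $\kappa$. Apply the definition of $\nu$ on each slice, and take the $L^p$ norm in the remaining variables. ∎

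**Step 2. The metric.** Fix finitely many disjoint open sets $U_i\subset M$ whose union $U$ has full measure, each with a chart defined near its closure. For example, take a finite cover by coordinate balls and remove from each ball the closures of its predecessors.

In the rest of this proof, $C$ depends only on $g_0,k,p$ and these charts. Terms written $O(\ell^j)$ may depend on all choices other than $\ell$ and $f$.

There is a compact set $E\subset U$ such that every Lipschitz function $v$ on $(M,g_0)$ satisfies
$$\|v\|_p\le2\|v\|_{L^p(E)}+\nu^{-1}\|dv\|_p.\tag{6}$$
Otherwise, exhaust $U$ by increasing compact sets $E_j$ and choose counterexamples $v_j$ of norm one. Their gradients are bounded in $L^p$, so a subsequence converges in $L^p$, by Rellich's theorem or Arzelà–Ascoli. The limit has norm one, but has norm at most $1/2$ on every $E_j$. This is impossible because $U$ has full measure.

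Choose $\chi\in C_c^\infty(U)$ with $0\le\chi\le1$ and $\chi=1$ near $E$. For small $\ell>0$, define in the chart of each $U_i$
$$g_{bc}(x)=(g_0)_{bc}(x)+\ell^{k-1}\chi(x)\,h_{bc}(x/\ell),$$
and let $g=g_0$ elsewhere. Then $\|g-g_0\|_{C^{k-2}}=O(\ell)$. Up to $O(\ell)$, the only new terms with $k-1$ derivatives are those in which all derivatives fall on $h$. Hence
$$\partial^{k-2}\Gamma^m_{bc}=\partial^{k-2}(\Gamma_0)^m_{bc}+\chi\,g_0^{ma}\,(\partial^{k-2}B_{bca})(x/\ell)+O(\ell).\tag{7}$$
Similarly,
$$\mathrm{Rm}_g=\mathrm{Rm}_{g_0}+\ell^{k-3}\chi\,\mathcal R(x/\ell)+O(\ell).\tag{8}$$

**Step 3. The gradient bound.** Let $f\in W^{k,p}(1;g)$ be smooth. Put $G=\sum_{i=1}^k|\nabla^if|_g$, so that $\|G\|_p\le k$. Let $X$ be the $g_0$-gradient of $f$, written in coordinates.

In each chart, consider the cubes $Q$ of the grid $\ell N\mathbb Z^d$ that meet the image of $E\cap U_i$. For small $\ell$ they lie in $\{\chi=1\}$. Let $\xi$ be the mean of $X$ on $Q$. Since $g\to g_0$ in $C^{k-2}$, equations (3) and (7) give, for small $\ell$,
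$$\big|\partial^kf(x)-(\partial^{k-2}B^\xi)(x/\ell)\big|\le CG(x)+C\|\partial^{k-2}B\|_\infty\,|X(x)-\xi|\qquad(x\in Q).\tag{9}$$
The Poincaré inequality on $Q$ gives
$$\|X-\xi\|_{L^p(Q)}\le CN\ell\,\|\partial X\|_{L^p(Q)}\le CN\ell\,\|G\|_{L^p(Q)}.\tag{10}$$
Apply (5), translated by a period, to $w(y)=\ell^{-k}f(\ell y)$. With (9) and (10), this yields
$$\nu\,|\xi|\,|Q|^{1/p}\le(C+O(\ell))\,\|G\|_{L^p(Q)}.$$
A second use of (10) shows that $\nu\|X\|_{L^p(Q)}\le C\|G\|_{L^p(Q)}$ for small $\ell$. Summing $p$th powers over the cubes, or taking the maximum if $p=\infty$, gives $\|\nabla f\|_{L^p(E)}\le C/\nu$.

Now apply (6) to $v=|\nabla f|_g$, which satisfies $|dv|_g\le|\nabla^2f|_g$. We obtain
$$\|\nabla f\|_p\le C/\nu\qquad\text{for all }f\in W^{k,p}(1;g).\tag{11}$$

**Step 4. Curvature and injectivity radius.** We may assume $\varepsilon<\mathrm{inj}(g_0)$. Put $L=\mathrm{inj}(g_0)-\varepsilon/2$, and take $\delta_0$ from Lemma 2.5.

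If $k\ge4$, then $\mathrm{Rm}_g-\mathrm{Rm}_{g_0}=O(\ell)$. The curvature conditions and (2) hold for small $\ell$.

Let $k=3$. Equations (4) and (8) give
$$-C\delta-O(\ell)\le\sec_g-\sec_{g_0}\le C\max\kappa+O(\ell).\tag{12}$$
Let $x(t)$ be a unit-speed $g$-geodesic in coordinates. The integrand in (2) is at most
$$C\chi\sum_{j=2}^d\kappa^+(x_1/\ell,x_j/\ell)\,(\dot x_1^2+\dot x_j^2)+O(\ell).\tag{13}$$
The Christoffel symbols are uniformly bounded, so $|\dot x|\le C_1$ and $|\ddot x|\le C_1$, with $C_1$ depending only on $g_0$ and the charts.

Divide $[0,L]$ into intervals of length $\ell N/C_1$, the last possibly shorter. An arc over such an interval that meets $\operatorname{supp}\chi$ lies in a single $U_i$ when $\ell$ is small. On it, the rescaled curve $y(s)=x(t_0+\ell s)/\ell$ has $|y''|\le C_1\ell$. Thus it is $O(\ell)$-close in $C^1$ to a straight path with some constant velocity $z$ and length at most $N$.

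The projection of this straight path to the $(y_1,y_j)$-plane traces a segment $I$ at speed $|(z_1,z_j)|\le C_1$. Along the straight path, thinness gives
$$\int\kappa^+\,(z_1^2+z_j^2)\,ds=|(z_1,z_j)|\int_I\kappa^+\le C_1\delta N.$$
Since $\kappa^+$ is Lipschitz, each interval contributes at most $C\delta N\ell+O(\ell^2)$ to the integral of (13). There are at most $C_1L/(\ell N)+1$ intervals. The left side of (2) is therefore at most $C\delta L+O(\ell)$.

Choose $\delta$ so that $C\delta\le\varepsilon/4$ and $C\delta L\le\delta_0/2$. This choice is independent of $\kappa$, $\chi$ and $\Lambda$. For small $\ell$, Lemma 2.5 gives $\mathrm{inj}(g)\ge L$, and (12) gives the stated curvature bounds with room to spare.

Finally, multiply $g$ by a constant $1+O(\ell)$ to restore the volume. This leaves the connection unchanged and alters all norms, lengths and sectional curvatures by factors tending to one. Inserting Lemma 3.4 in (11) proves both parts. ∎

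### 3.3 Proof of Theorem 3.1

Constants now depend only on the parameters listed in the theorem.

**Step 1. Upper bounds.** Let $g_0$ be the cubical flat torus of volume $V$. Its injectivity radius exceeds $i_0$, and Lemma 2.2 gives $\underline\rho_n\le Cn^{-k/d}$.

Apply Theorem 3.2 to $g_0$, with $\varepsilon$ less than each of $|K|$, $1/(d-1)$ and $\mathrm{inj}(g_0)-i_0$. Take it also small enough that $g$ and $g_0$ are within a factor of two. The resulting metrics belong to $\mathfrak M(\Lambda)$.

For $k=3$, $p<\infty$ and $\Lambda\ge\Lambda_0$, part (a) and the first-order case of Lemma 2.2 give
$$\underline\rho_n\le C\,n^{-1/d}/\Theta_p(\Lambda).$$
The same bound follows from the flat torus when $\Lambda<\Lambda_0$. Taking its minimum with $Cn^{-3/d}$ proves the upper bound in statement 2.

In the cases of statement 3, part (b) and Lemma 2.2 give $\underline\rho_n\le C\varepsilon$. Let $\varepsilon\to0$.

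**Step 2. Second derivatives of the metric.** Let $(M,g)\in\mathfrak M(\Lambda)$. Every geodesic of length $i_0$ is minimizing, so the second variation formula gives
$$\int_0^{i_0}\mathrm{Ric}(\dot\gamma,\dot\gamma)\sin^2(\pi t/i_0)\,dt\le(d-1)\frac{\pi^2}{i_0^2}\int_0^{i_0}\cos^2(\pi t/i_0)\,dt.$$
Integrate over the unit tangent bundle, whose measure is invariant under the geodesic flow. This gives Green's (1963) inequality $\int_M\mathrm{Scal}\le d(d-1)\pi^2V/i_0^2$.

The tensor $\mathrm{Ric}-(d-1)Kg$ is nonnegative, so its norm is at most its trace. Thus $\|\mathrm{Ric}\|_1\le C$. Since also $|\mathrm{Ric}|\le C\Lambda$,
$$\|\mathrm{Ric}\|_t\le C\Lambda^{1-1/t}\qquad(1\le t<\infty).\tag{14}$$

Let $p<\infty$, and take one chart from Proposition 2.3 with $s=\max\{2p,2d\}$. By Morrey's inequality, $g$ is bounded in $C^{1/2}$ there. Fix $\eta\in C_c^\infty(D_{r_0/2})$ equal to one on $D_{r_0/4}$, and put $v=\eta g_{ij}$. Equations (1) and (14) give
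$$\|g^{ab}\partial_a\partial_bv\|_t\le C\Lambda^{1-1/t}\qquad(1\le t\le s/2).$$
If $p>1$, Proposition 2.4(a) gives $\|\partial^2v\|_p\le C\Lambda^{1-1/p}$. If $p=1$, use part (b), together with part (a) at exponent 2:
$$\|\partial^2v\|_1=\int_0^\infty|\{|\partial^2v|>t\}|\,dt\le C+\int_1^\Lambda\frac Ct\,dt+\int_\Lambda^\infty\frac{C\Lambda}{t^2}\,dt\le C\log\Lambda .$$
In both cases,
$$\|\partial g\|_{L^{2p}(D_{r_0/4})}\le C,\qquad \|\partial^2g\|_{L^p(D_{r_0/4})}\le C\,\Theta_p(\Lambda).\tag{15}$$

**Step 3. Lower bounds.** Let $T=\lfloor(128n)^{1/d}\rfloor+1$. Divide a fixed cube in $D_{r_0/4}$ into $T^d$ equal subcubes. In each, place a rescaled copy $\phi_i$ of one smooth bump that equals one on the middle half-cube $E_i$.

For any signs $\sigma_i$, the function $f_\sigma=\sum_i\sigma_i\phi_i$ satisfies $|\partial^jf_\sigma|\le CT^j$. By Section 2.3,
$$|\nabla f_\sigma|\le CT,\qquad |\nabla^2f_\sigma|\le C(T^2+T|\partial g|),$$
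$$|\nabla^3f_\sigma|\le C\big(T^3+T^2|\partial g|+T|\partial g|^2+T|\partial^2g|\big).$$
By (15), $f_\sigma/A\in W^{k,p}(1;g)$, where $A=CT^k$ for $k\le2$ and $A=C(T^3+T\Theta_p(\Lambda))$ for $k=3$.

If $p=\infty$, use the chart for exponent $2d$. The case $k=1$ is unchanged. For $k=2$, Morrey's inequality and (15) bound $\|\partial g\|_\infty$ by a constant depending on $\Lambda$.

Let $P$ be normalized Lebesgue measure on $\bigcup_iE_i$. The measure of this union is independent of $T$, so $\|\cdot\|_{L^1(P)}\le C\|\cdot\|_{L^q(M)}$. Given a class $\mathcal H$ of pseudo-dimension at most $n$, apply Lemma 2.1 to $A\mathcal H$. Some $f_\sigma/A$ then has $L^q$-distance at least $c/A$ from $\mathcal H$. Since $T\asymp n^{1/d}$, both lower bounds follow. ∎

### 3.4 Relationship with existing bounds

Our results are consistent with the higher-order theorem of Tan et al. (2024), which fixes the metric before taking $n$ large. They identify how large $n$ must be. For $k=3$ and $p<\infty$, a lower bound $cn^{-3/d}$ with $c$ independent of $\Lambda$ holds throughout $\mathfrak M(\Lambda)$ precisely in the range
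$$n\gtrsim\Theta_p(\Lambda)^{d/2}.$$
For $k\ge4$, the constant and the threshold cannot both be controlled by pointwise curvature bounds, volume and injectivity radius.

The definition of the Sobolev norm also matters. Let $f$ be a first nonconstant Laplace eigenfunction of a metric from Theorem 3.2, with $\|f\|_2=1$. Its eigenvalue $\lambda$ is close to that of $g_0$, so its spectral Sobolev norm $(1+\lambda)^{k/2}$ stays bounded and $\|\nabla f\|_2=\sqrt\lambda$ stays away from zero. For $k\ge3$, Theorem 3.2 then forces $\max_{i\le k}\|\nabla^if\|_2$ to be arbitrarily large. Thus, from third order on, the covariant and spectral norms are not uniformly equivalent under lower bounds on curvature and injectivity radius.

## 4 Conclusion

Lower bounds on Ricci curvature and injectivity radius guarantee the Euclidean difficulty of approximation through second order, for $p<\infty$. At third order, the guarantee deteriorates at an exact rate in the upper curvature bound. Beyond third order, a Sobolev ball can be arbitrarily close to the constants while the metric, its curvature and its injectivity radius are nearly unchanged. We have treated the range $1/p-1/q<1/d$, which includes all $q\le p$. We have not optimized the dependence on $\Lambda$ at $(k,p)=(2,\infty)$.

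## Appendix A. Curvature Profiles

We prove the three parts of Lemma 3.4.

**Part 1: construction.** Let $r=\Lambda^{-1/2}\le1/16$. Fix $\theta\in C_c^\infty(D_1)$ on the plane, with $0\le\theta\le1$ and $\int\theta=1$. For each $a\in\{0,\dots,N-1\}^2$, choose $z_a$ independently and uniformly in $a+[\frac14,\frac34]^2$. Extend these points periodically and set
$$\kappa_r(y)=\sum_a r^{-2}\theta\big((y-z_a)/r\big)-1.$$
This is a profile with $-1\le\kappa_r\le\Lambda$. The random displacements prevent the discs $z_a+D_r$ from lining up, as we now show.

For a fixed line, let $Z$ count the points $z_a\in[0,N]^2$ within distance $2r$ of it. The corresponding strip has area at most $4\sqrt2\,rN$ inside the square. The density of each point is at most 4 on its own unit cell, so $\mathbb EZ\le23rN$. By independence,
$$\mathbb P(Z\ge50rN)\le\exp\big(-50rN+(e-1)\,23rN\big)\le e^{-10rN}.$$
Choose an $r/2$-net of the boundary of the square with at most $10N/r$ points. Take $N$ so large that $(10N/r)^2e^{-10rN}<1$. Then some realization has $Z<50rN$ for every line through two net points. Fix this realization.

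Every chord of the square lies within $r/2$ of a chord with endpoints in the net. Hence every line meets at most $50rN$ of the discs in one period square. A segment of length at most $N$ meets at most four open period squares. Each disc contributes at most $2/r$ to the integral of $\kappa_r^+$ along it. That integral is therefore at most $400N$, so $\kappa=\delta\kappa_r/400$ is $\delta$-thin.

**Part 1: size.** Let $F$ have curl $\kappa_r$. If $1<p<\infty$, then $|\kappa_r|\le\sqrt2\,|\partial F|$ gives
$$\sqrt2\,\nu_{3,p}(\kappa_r)\ge N^{-2/p}\|\kappa_r\|_p\ge\Lambda^{1-1/p}\|\theta\|_p-1.$$

For $p=1$, fix $a$ and write $e_\varphi=(\cos\varphi,\sin\varphi)$. For $r\le s\le1/4$, Stokes' theorem gives
$$m(s):=\int_0^{2\pi}F(z_a+se_\varphi)\cdot e_\varphi^\perp\,d\varphi=\frac{1-\pi s^2}{s}.$$
Differentiating,
$$\int_0^{2\pi}|\partial F(z_a+se_\varphi)|\,d\varphi\ge|m'(s)|\ge s^{-2}.$$
Integrating against $s\,ds$ shows that $\int|\partial F|\ge\log(1/(4r))$ on each unit cell. Thus $\nu_{3,1}(\kappa_r)\ge\frac12\log\Lambda-\log4$. Since $\nu$ is homogeneous in $\kappa$, part 1 follows for large $\Lambda$.

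**Part 2.** Ornstein (1962) proved that for every $A$ there is $\zeta\in C_c^\infty((0,1)^2)$ with
$$\|\partial_1\partial_2\zeta\|_1>A\big(\|\partial_1^2\zeta\|_1+\|\partial_2^2\zeta\|_1\big).$$
Choose $\kappa_0\in C_c^\infty((0,1)^2)$ with $|\kappa_0|\le1$ and $\int\kappa_0\,\partial_1\partial_2\zeta\ge\frac12\|\partial_1\partial_2\zeta\|_1$. Let $\kappa=\frac\delta2(\kappa_0-\int\kappa_0)$, extended with period one. Then $|\kappa|\le\delta$.

If $F$ has curl $\kappa$, then $\int\partial_1\partial_2\zeta=0$ and integration by parts give
$$\frac\delta4\|\partial_1\partial_2\zeta\|_1\le\int\kappa\,\partial_1\partial_2\zeta=\int\big(\partial_2F_2\,\partial_1^2\zeta-\partial_1F_1\,\partial_2^2\zeta\big).$$
Hence $\nu_{3,\infty}(\kappa)\ge\delta A/4$.

**Part 3.** Take $\kappa=A\sin(2\pi y_1)$, with period one. Differentiating the curl equation gives $\sqrt2\,\nu_{k,p}(\kappa)\ge\|\partial_1^{k-3}\kappa\|_p$, which tends to infinity with $A$. ∎

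## Appendix B. Stability of the Injectivity Radius

Suppose Lemma 2.5 fails. Then there are metrics $g_j\to g_0$ in $C^1$ with $\mathrm{inj}(g_j)<L$, for which the integrals in (2) tend to zero uniformly. The Christoffel symbols converge uniformly. Therefore unit-speed $g_j$-geodesics of bounded length subconverge in $C^1$ to $g_0$-geodesics, and their parallel orthonormal frames subconverge uniformly.

By Klingenberg's lemma, along a subsequence one of the following two cases occurs.

**A closed geodesic has length less than $2L$.** These lengths are bounded below. Indeed, in a fixed finite atlas the coordinate speeds are bounded below and the accelerations are bounded above, so a sufficiently short geodesic cannot close. The limit is a nontrivial closed $g_0$-geodesic of length at most $2L<2\,\mathrm{inj}(g_0)$. This is impossible.

**A geodesic has a conjugate point before time $L$.** Extend it to $\gamma_j:[0,L]\to M$. Its index form is not positive definite. There is thus a field $Y_j$, vanishing at the endpoints, with
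$$1=\int_0^L|Y_j'|^2\le\int_0^L\mathrm{Rm}_{g_j}(Y_j,\dot\gamma_j,\dot\gamma_j,Y_j).$$
Since $|Y_j|^2\le L$, condition (2) lets us replace $\mathrm{Rm}_{g_j}$ by $\mathrm{Rm}_{g_0}$ with error $o(1)$. In parallel frames, the $Y_j$ subconverge uniformly and weakly in $H^1$. The limit field $Y$, along a $g_0$-geodesic $\gamma$, satisfies
$$\int_0^L|Y'|^2\le1\le\int_0^L\mathrm{Rm}_{g_0}(Y,\dot\gamma,\dot\gamma,Y).$$
So $Y\ne0$ and its index is nonpositive. This contradicts $L<\mathrm{inj}(g_0)$. ∎

## Appendix C. Packing and Approximation Lemmas

**Proof of Lemma 2.1.** The Varshamov–Gilbert bound supplies $2^{m/16}$ sign vectors, any two of which differ in at least $m/4$ places. The corresponding functions are $1/2$-separated in $L^1(P)$.

Suppose each has an approximant in $\mathcal H$ within $1/8$. Truncating to $[-1,1]$ increases neither the errors nor the pseudo-dimension, and the truncated approximants are $1/4$-separated. Haussler (1995) bounds the size of a $t$-separated subset of a $[0,1]$-valued class of pseudo-dimension at most $n$ by $e(n+1)(2e/t)^n$. After rescaling, this gives
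$$2^{m/16}\le e(n+1)(16e)^n\le2^{8n},$$
contrary to $m>128n$. ∎

**Proof of Lemma 2.2.** Birman and Solomyak (1967) show that for each $m$, a function $f$ can be approximated within $Cm^{-k/d}\|\partial^kf\|_p$ by a piecewise polynomial of degree less than $k$ on a partition into at most $m$ dyadic cubes. For $q\le p$, uniform partitions suffice.

Such a partition is described by a tree with at most $2m$ nodes, so there are at most $4^m$ partitions. The approximants therefore lie in a union of at most $4^m$ linear spaces of dimension at most $Dm$, where $D$ depends only on $d,k$.

If this union shatters $s\ge Dm$ points with thresholds, Sauer's lemma gives
$$2^s\le4^m\big(es/(Dm)\big)^{Dm},$$
so $s\le7Dm$. For $n\ge7D$, take $m=\lfloor n/(7D)\rfloor$. For smaller $n$, use the constants, which have pseudo-dimension one, and the Sobolev–Poincaré inequality. ∎

## Appendix D. Proof of Corollary 3.3

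Suppose $J\le k-4$. A $C^{k-2}$-small perturbation of the flat torus has $\nabla^j\mathrm{Rm}$ small for all $j\le k-4$. The metrics of Theorem 3.2(b) therefore belong to the restricted class when $\varepsilon$ is small. As in Section 3.3, their widths tend to zero.

Suppose $J\ge k-3$. The flat torus gives the upper bound. Bounds on the injectivity radius and on $\nabla^j\mathrm{Ric}$, $0\le j\le k-3$, provide harmonic charts of uniform size in which $g$ and $g^{-1}$ are uniformly bounded in $C^{k-2}$ (Hebey and Herzlich, 1997).

Differentiating (1) $k-3$ times shows that $g^{ab}\partial_a\partial_b(\partial^{k-3}g)$ is uniformly bounded. After a cutoff, Proposition 2.4(a) at exponent $\max\{p,2\}$ bounds $\partial^{k-1}g$ in $L^p$ on a smaller ball. By (3), the functions $f_\sigma$ of Section 3.3 satisfy
$$|\nabla^kf_\sigma|\le C\big(T^k+T|\partial^{k-1}g|\big),$$
and their lower-order derivatives are bounded by $CT^k$. Step 3 of that section now applies with $A=CT^k$, and gives the lower bound $cn^{-k/d}$. ∎
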